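# Optimal Generation Error Bounds for Denoising Papangelou Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Papangelou score matching generates point configurations from an insertion field fitted by noisy pseudolikelihood. The objective measures errors in insertion rates, but the sampler also removes points, at the reciprocal of the fitted rate. For field error $\eta$ and expected reference count $\bar\nu$, the existing guarantee requires bounded fields and gives total variation error of order $(\bar\nu\eta)^{1/3}$ at best. We determine the optimal dependence. The existing sampler, optimally tuned, has worst-case error of exact order $\sqrt{\bar\nu\eta\log(1/(\bar\nu\eta))}$. Replacing its final removals by signed insertions gives order $\sqrt{\bar\nu\eta}$, and no generator can do better. The upper bounds hold without early stopping for every data law with a Poisson density and finite mean count. We also find the minimax error when the clean field has a finite negative moment.

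## 1 Introduction

A generative model of point configurations must decide both where to add points and which points to discard. Denoising Papangelou score matching (DPSM; Anonymous, 2026) makes both decisions with one learned score $s$. Along the reversal of a thinning and superposition path, it inserts points at rate $s$ and removes them at rate $1/s$. Where the data discourage insertion, as inside a hard core, the true score is small. An error that barely affects the training loss can then change the removal rate substantially.

The generation theorem for DPSM (Anonymous, 2026, Theorem 5) handles this by assuming bounded scores and stopping at a positive noise level $\varepsilon$. Its bound contains a bias of order $\bar\nu\varepsilon$ and an estimation term of order at least $\sqrt{\eta/\varepsilon}$. To certify total variation error $\tau$, it therefore needs field error $\eta\lesssim\tau^3/\bar\nu$. This leaves open whether the cubic requirement comes from the analysis, the sampler, or the objective.

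Here we separate the three and show that the optimal requirement is $\eta\asymp\tau^2/\bar\nu$. Our contributions are:

- **Sharp analysis of reverse generation.** We improve the exponent $1/3$ to $1/2$, up to a logarithm, and remove the boundedness and early stopping assumptions. We also find the worst-case error of the original sampler at every stopping level, which shows that it incurs the logarithm (Theorems 1 and 6).
- **Generation by signed insertion.** A different use of the same learned score removes the logarithm (Theorem 3).
- **Minimax optimality.** We prove matching lower bounds against all generators, for unrestricted data and under a negative moment condition (Theorem 5).

## 2 Related work

**Guarantees for jump-based generators.** The closest result is Theorem 5 of Anonymous (2026), restated in (5). Analyses of discrete diffusion usually assume small score entropy (Lou et al., 2024), which measures error on every reverse transition and directly controls relative entropy on path space. Examples include Chen & Ying (2024), Dmitriev et al. (2026), and Chen & Wang (2026). Liang et al. (2026) show that this dependence is tight for a masked sampler. Noisy pseudolikelihood contains only the insertion part of score entropy, so these results do not answer our question. For count data, Wei & Pearson (2026) learn both birth and death rates, and Pellerin et al. (2026) give Wasserstein bounds for a pure birth sampler.

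**Pseudolikelihood and distributional error.** Koehler et al. (2023) bound relative entropy by excess pseudolikelihood, using an approximate tensorization constant that depends on the law. Corollary 4 shows that integration over the corruption path controls total variation with a constant depending only on $\bar\nu$.

**Backward equations and negative rates.** Testing generation error against the backward equation of the learned process follows Mimikos-Stamatopoulos et al. (2024) and, for discrete diffusion, Kan et al. (2026). We combine it with the standard energy identity and use the boundedness of the test function to control removals. The representation of negative jump rates by sign changes and an exponential weight is taken from Völlering (2020). Our contribution there is to show that a short signed phase is optimally stable. The minimax lower bound uses Le Cam's two-point method.

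## 3 Preliminaries

Let $\nu$ be a diffuse measure of mass $0<\bar\nu<\infty$ on a standard Borel space $E$. Let $\mathcal X$ be the space of finite simple configurations and $\Pi_\nu$ the Poisson law with intensity $\nu$. We write $X+u$ and $X-z$ for insertion and removal, and $\nabla_uF(X)=F(X+u)-F(X)$. Throughout, the data law satisfies
$$P_0\ll\Pi_\nu,\qquad M:=\mathbb E|X_0|<\infty .$$
The symbols $\lesssim$ and $\asymp$ hide universal constants unless a dependence is stated.

### 3.1 Poisson corruption and scores

Put $a_t=e^{-t}$ and $\sigma_t=1-a_t$. The forward process has generator
$$LF(X)=\int\nabla_uF(X)\,\nu(du)-\sum_{z\in X}\nabla_zF(X-z).$$
Its marginal $P_t$ keeps each data point with probability $a_t$ and adds an independent sample of $\Pi_{\sigma_t\nu}$.

We use the following basic facts (Anonymous, 2026, Proposition 3, Theorem 2 and Appendix A.5). For $t>0$, the law $P_t$ has a positive density $y_t$ relative to $\Pi_\nu$. The *score* $r_t(u;X)=y_t(X+u)/y_t(X)$ satisfies $r_t\ge\sigma_t$ almost everywhere. It also satisfies the Georgii–Nguyen–Zessin (GNZ) identity
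$$\mathbb E_{P_t}\sum_{z\in X}G(z,X-z)=\mathbb E_{P_t}\int G(u,X)\,r_t(u;X)\,\nu(du),\qquad G\ge0. \tag{1}$$
If (1) holds at $t=0$ for some function $r_0$, called the *clean score*, then
$$r_t(u;X_t)=\sigma_t+a_t\,\mathbb E[r_0(u;X_0)\mid X_t]. \tag{2}$$
With or without a clean score,
$$d_{\rm TV}(P_T,\Pi_\nu)\le a_T(M+\bar\nu),\qquad d_{\rm TV}(P_\varepsilon,P_0)\le\sigma_\varepsilon(M+\bar\nu). \tag{3}$$

### 3.2 Field error and the reverse sampler

Fix $0\le\varepsilon<T<\infty$. A measurable score $s_t(u;X)>0$ is *admissible* if $\int_\varepsilon^T\!\int s_t(u;X)\,\nu(du)\,dt<\infty$ for every $X$. Define the measure $m(dt,dX,du)=dt\,P_t(dX)\,\nu(du)$ on $(\varepsilon,T]\times\mathcal X\times E$, and set
$$\mathcal E=\int\Big(r\log\frac rs-r+s\Big)dm,\qquad \mathcal H=\int(\sqrt r-\sqrt s)^2\,dm .$$
The *field error* $\mathcal E$ is the quantity $\int_\varepsilon^T\mathcal E_t(\theta)\,dt$ of Anonymous (2026), that is, the time-integrated excess negative pseudolikelihood. The inequalities $1-1/z\le\log z\le z-1$ give
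$$\mathcal H\le\mathcal E\le\int\frac{(r-s)^2}{s}\,dm. \tag{4}$$
Our upper bounds need only the smaller error $\mathcal H$.

The *reverse sampler* runs from level $T$ down to level $\varepsilon$ with generator
$$A^s_tF(X)=\int s_t(u;X)\nabla_uF(X)\,\nu(du)-\sum_{z\in X}\frac{\nabla_zF(X-z)}{s_t(z;X-z)} .$$
If it explodes, it returns a symbol $\dagger\notin\mathcal X$, which counts toward its error. Write $Q^s$ for its output law and $\Delta$ for the total variation distance between its initial law and $P_T$. The initial law is $\Pi_\nu$ unless stated otherwise, and then (3) bounds $\Delta$.

The earlier guarantee assumes $c\le r,s\le C_+<\infty$ with $0<c\le\sigma_\varepsilon$. It states that
$$d_{\rm TV}(Q^s,P_0)\le(a_T+\sigma_\varepsilon)(M+\bar\nu)+\sqrt{(1+1/c)\,\mathcal E/2}. \tag{5}$$
By the arithmetic–geometric mean inequality, the right side is always at least $(\bar\nu\mathcal E)^{1/3}$.

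## 4 From field error to generation error

### 4.1 Reverse generation

**Theorem 1 (Stability of the reverse sampler).** *Let $0\le\varepsilon<T$ and $c>0$, and let $s\ge c$ be admissible. Define*
$$K=\inf_{\gamma\ge0}\Big\{\frac1{c+\gamma}+\int_{\{r<\gamma\}}\frac{dm}{c+r}\Big\}.$$
*Then, for any initial law,*
$$d_{\rm TV}(Q^s,P_\varepsilon)\le\Delta+13\sqrt{(1+K)\mathcal H}+\frac{10\,\mathcal H}{c}. \tag{6}$$
*Moreover, for every data law,*
$$K\le\min\Big\{\frac1c,\ 2+2\bar\nu\log\Big(1+\frac1{\bar\nu c}\Big)\Big\}. \tag{7}$$

The first bound in (7) recovers (5) up to a constant. The second replaces $1/c$ under the square root by a term that grows only logarithmically as $c\downarrow0$. The floor $c$ constrains only the candidate, so it can be imposed after training.

**Corollary 2 (Generation without early stopping).** *Let $\varepsilon=0$, $p\ge0$ and $N\ge1$. If $p=0$, assume only that $N\ge\bar\nu$. If $p>0$, assume that $P_0$ has a clean score with*
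$$\mathbb E_{P_0}\int r_0(u;X)^{-p}\,\nu(du)\le N. \tag{8}$$
*Put $\Lambda=N^{1/(1+p)}$. Let $s$ be admissible with $\mathcal H\le\eta$, where $0<x:=\Lambda\eta\le1$. For $c=x^{1/(2+p)}/(2\Lambda)$,*
$$d_{\rm TV}(Q^{s\vee c},P_0)\le\Delta+\begin{cases}C\sqrt{x\log(e/x)},&p=0,\\ C_p\sqrt x,&p>0,\end{cases}$$
*where $C$ is universal and $C_p$ depends only on $p$.*

For example, a Strauss process has Papangelou intensity $\beta\vartheta^k$, where $0<\vartheta\le1$ and $k$ counts points in a ball of volume $b$. Iterating GNZ bounds the $j$th factorial moment of $k$ by $(\beta b)^j$, so $\mathbb E\vartheta^{-pk}\le\exp\{\beta b(\vartheta^{-p}-1)\}$. If the reference intensity stays bounded as the window grows, (8) holds with $N=O(\bar\nu)$ for every $p$. The factor $\Lambda$ can therefore be taken to be an arbitrarily small power of $\bar\nu$.

### 4.2 Generation by signed insertion

Removals in the reverse process undo the Poisson insertions of the forward process. At the level of laws, those insertions can also be undone by inserting at the *negative* rate $-\nu$. This rate is known exactly and involves no division by the score.

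Put $\delta=\min\{T,\max\{\varepsilon,1/(4\bar\nu)\}\}$ and $W=e^{2\bar\nu(\delta-\varepsilon)}\le\sqrt e$. The *signed sampler* has three stages.

1. From level $T$ to $\delta$, run the reverse sampler with score $s_t\vee\sigma_t$. Set $\xi=1$.
2. From level $\delta$ to $\varepsilon$, remove no points. Insert points at rate $s_t(u;X)\nu(du)$. In addition, insert points at rate $\nu(du)$, changing the sign of $\xi$ at each additional insertion.
3. Return the final configuration $\widehat X$ with weight $W\xi$. On explosion, set $\xi=0$.

This defines a signed measure $S(\varphi)=W\,\mathbb E[\xi\varphi(\widehat X)]$. Let $Q^\star$ be its normalized positive part, or $\Pi_\nu$ if that part vanishes. Equivalently, $Q^\star$ results from accepting $\widehat X$ with probability $(\mathbb E[\xi\mid\widehat X])_+$. The construction uses no knowledge of $P_0$ or of the size of the field error.

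**Theorem 3 (Stability of signed insertion).** *Let $0\le\varepsilon<T$ and let $s$ be admissible. Define*
$$J=\int(\sqrt r-\sqrt s)^2\Big(1+\frac{\mathbf 1\{t>\delta\}}{\sigma_t}\Big)dm .$$
*Then $J\le4(1+\bar\nu)\mathcal H$, and*
$$\sup_{|\varphi|\le1}|S(\varphi)-P_\varepsilon(\varphi)|\le4\Delta+10\sqrt J+20J, \tag{9}$$
$$d_{\rm TV}(Q^\star,P_\varepsilon)\le4\Delta+12\sqrt J\le4\Delta+24\sqrt{(1+\bar\nu)\mathcal H}. \tag{10}$$

Applying the theorem to the exact score of a second law gives an inequality that does not refer to any sampler.

**Corollary 4 (A Pinsker inequality for noisy pseudolikelihood).** *Let $P_0$ and $P_0'$ be data laws with scores $r$ and $r'$. Then*
$$d_{\rm TV}(P_0,P_0')^2\le576\,(1+\bar\nu)\int_0^\infty\mathbb E_{P_t}\int\big(\sqrt{r_t}-\sqrt{r_t'}\big)^2\,d\nu\,dt .$$

Appendix A proves the results of this section.

## 5 Optimality results

Assume $\bar\nu\ge2$. Let $\mathcal P_\nu$ be the class of data laws whose first-order intensity is exactly $\nu$. We prove the lower bounds within this class, so they are not caused by a mismatched reference.

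### 5.1 The minimax generation error

Take $\varepsilon=0$. A *generator* is any map $\mathsf G$ from admissible scores to probability laws on $\mathcal X\cup\{\dagger\}$, with no computational restriction. For a class $\mathcal P$ and $\eta>0$, define
$$\mathfrak R(\mathcal P,\eta)=\inf_{\mathsf G}\ \sup\big\{d_{\rm TV}(\mathsf G(s),P_0):P_0\in\mathcal P,\ \mathcal E\le\eta\big\}.$$

**Theorem 5 (Minimax generation error).** *Suppose $\bar\nu e^{-T}\le\sqrt\eta$. Then*
$$\mathfrak R(\mathcal P_\nu,\eta)\asymp\min\{1,\sqrt{\bar\nu\eta}\}.$$
*For $p>0$ and $N\ge2\cdot3^p\bar\nu$, let $\mathcal P_{\nu,p,N}$ consist of the laws in $\mathcal P_\nu$ that satisfy (8). With constants depending only on $p$,*
$$\mathfrak R(\mathcal P_{\nu,p,N},\eta)\asymp\min\Big\{1,\sqrt{\eta\,\min\{\bar\nu,N^{1/(1+p)}\}}\Big\}.$$
*Both statements also hold with $\mathcal H$ in place of $\mathcal E$. The lower bounds hold for every $T$.*

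### 5.2 The exact error of the reverse sampler

Let $T\ge1$ and $0<\varepsilon\le1/2$. Consider laws in $\mathcal P_\nu$ and scores that satisfy the hypotheses of (5) with the largest permitted floor, $c=\sigma_\varepsilon$. Start the reverse sampler from $P_T$. A Poisson start changes its error by at most $2\bar\nu e^{-T}$.

Let $R_{\mathcal H}(\varepsilon,\eta)$ be the supremum of $d_{\rm TV}(Q^s,P_0)$ over such pairs with $\mathcal H\le\eta$. Define $R_{\mathcal E}$ in the same way, so that $R_{\mathcal E}\le R_{\mathcal H}$.

**Theorem 6 (Worst-case reverse generation error).** *For every $\eta>0$,*
$$R_{\mathcal H}(\varepsilon,\eta)\asymp\min\Big\{1,\ \bar\nu\varepsilon+\frac\eta\varepsilon+\sqrt{\bar\nu\eta\log\Big(1+\frac1{\bar\nu\varepsilon}\Big)}\Big\}. \tag{11}$$
*With $x=\bar\nu\eta$,*
$$\inf_\varepsilon R_{\mathcal H}(\varepsilon,\eta)\asymp\inf_\varepsilon R_{\mathcal E}(\varepsilon,\eta)\asymp\min\big\{1,\sqrt{x\log(e+1/x)}\big\}. \tag{12}$$

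Thus no stopping level makes the original sampler minimax optimal over $\mathcal P_\nu$. Appendix B proves both theorems.

## 6 Discussion

The cube root in (5) comes from the analysis, the logarithm in (12) from the sampler, and the factor $\bar\nu$ from the objective. The last statement concerns the unweighted time integral used in (5). Theorem 3 also shows how to reweight it. If training levels have density proportional to $1+\mathbf 1\{t>\delta\}/\sigma_t$, then $J$ is at most $2T+\log(1+4\bar\nu)$ times the excess training risk.

Like (5), our results concern continuous-time dynamics. The weighted samples of Theorem 3 can be simulated directly and suffice for estimating bounded statistics. We do not give an efficient way to compute the acceptance probability that defines $Q^\star$. For directly simulated unweighted samples, Corollary 2 loses a factor $\sqrt{\log(e/x)}$ in general, and is optimal under (8) when $N^{1/(1+p)}\le\bar\nu$.

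## A Backward identities and generation guarantees

We may assume $\mathcal H<\infty$. Write $h=|\sqrt s-\sqrt r|$, so that
$$|s-r|\le2h\sqrt s+h^2,\qquad|s-r|\le2h\sqrt r+h^2. \tag{13}$$
By (1), $\int r\,dm=\int_\varepsilon^T\mathbb E|X_t|\,dt<\infty$. Since $s\le2r+2h^2$, also $\int s\,dm<\infty$.

### A.1 Backward equation and energy estimate

Consider a jump process running downward in level, with jump kernel $j_t(X,dY)$. Suppose its total rate $\bar j_t(X)$ is integrable in $t$ for each $X$. Let $F_t(X)$ be the expectation of a bounded function $\varphi$ of its output, starting from $X$ at level $t$. Conditioning on the first jump gives
$$F_t(X)=e^{-\int_\varepsilon^t\bar j(X)}\varphi(X)+\int_\varepsilon^te^{-\int_\tau^t\bar j(X)}\int F_\tau(Y)\,j_\tau(X,dY)\,d\tau .$$
Hence $t\mapsto F_t(X)$ is absolutely continuous, and for almost every $t$,
$$\partial_tF_t(X)=\int[F_t(Y)-F_t(X)]\,j_t(X,dY). \tag{14}$$
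This holds whether or not the process explodes.

To treat both samplers together, take any $\delta\in[\varepsilon,T]$ and put $\chi=\mathbf 1\{t>\delta\}$. Let $A_t=A_t^s$ for $t>\delta$, and let $A_tF=\int(s_t-1)\nabla_uF\,\nu(du)$ for $t\le\delta$.

**Lemma 7 (Backward identities).** *Let $s$ be admissible and bounded away from zero on $(\delta,T]$. Let $F$ be jointly measurable and absolutely continuous in $t$, with $|F|\le1/2$ and $\partial_tF_t=A_tF_t$. Then*
$$P_T(F_T)-P_\varepsilon(F_\varepsilon)=\int(s-r)\Big(1+\frac\chi s\Big)\nabla F\,dm. \tag{15}$$
*Moreover, the quantities*
$$I=\int|s-r|\Big(1+\frac\chi s\Big)|\nabla F|\,dm,\qquad V=\int\Big(s+\frac{\chi r}{s}\Big)(\nabla F)^2\,dm$$
*are finite and satisfy*
$$V\le I+\tfrac14+\bar\nu(\delta-\varepsilon). \tag{16}$$

*Proof.* Finiteness follows from the integrability of $r$ and $s$. For bounded $G$, GNZ gives
$$P_t(LG)=\mathbb E_{P_t}\int(1-r)\nabla G\,d\nu,\qquad P_t(A^s_tG)=\mathbb E_{P_t}\int(s-r/s)\nabla G\,d\nu,$$
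the second identity being used only for $t>\delta$. On both sides of $\delta$, therefore,
$$P_t(A_tG+LG)=\mathbb E_{P_t}\int(s-r)(1+\chi/s)\nabla G\,d\nu. \tag{17}$$

The forward process has finite expected jump count, and $\int P_t|A_tF_t|\,dt<\infty$ by GNZ. So Dynkin's formula
$$P_T(G_T)-P_\varepsilon(G_\varepsilon)=\int_\varepsilon^TP_t(\partial_tG_t+LG_t)\,dt$$
applies to $G=F$ and to $G=F^2$. The first choice and (17) prove (15).

For the second choice, apply the identity $2b(b'-b)=b'^2-b^2-(b'-b)^2$ to each jump in $\partial_tF^2=2FA_tF$. Then (1) and (17) give
$$P_T(F_T^2)-P_\varepsilon(F_\varepsilon^2)=\int(s-r)\Big(1+\frac\chi s\Big)\nabla(F^2)\,dm-V+\int_{\{t\le\delta\}}(\nabla F)^2dm .$$
The bounds $|\nabla(F^2)|\le|\nabla F|\le1$ and $0\le F^2\le1/4$ now give (16). □

### A.2 Stability of the reverse sampler

*Proof of Theorem 1.* For an event $B$, let $F$ be the backward function of the sampler with $\varphi=\mathbf 1_B-1/2$. By (14), Lemma 7 applies with $\delta=\varepsilon$. It gives
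$$|Q^s(B)-P_\varepsilon(B)|\le\Delta+I,\qquad V\le I+\tfrac14 .$$

**Large relative errors.** Let $\mathcal O=\{h<\sqrt s/2\}$. Outside $\mathcal O$ we have $2h/\sqrt s\le4h^2/s\le4h^2/c$. By (13) and Cauchy–Schwarz,
$$\begin{aligned}I&\le\Big(1+\frac5c\Big)\mathcal H+2\int h\sqrt s\,|\nabla F|\,dm+2\int_{\mathcal O}\frac h{\sqrt s}|\nabla F|\,dm\\&\le\Big(1+\frac5c\Big)\mathcal H+2\sqrt{\mathcal HV}+2\Big(\mathcal H\int_{\mathcal O}\frac{(\nabla F)^2}s\,dm\Big)^{1/2}.\end{aligned} \tag{18}$$

**Small relative errors.** On $\mathcal O$ we have $s/4<r<9s/4$. Hence $c+r\le13s/4$ there, and $\int_{\mathcal O}(\nabla F)^2dm\le4V$. Use the latter bound where $r\ge\gamma$, and use $|\nabla F|\le1$ where $r<\gamma$. This gives
$$\int_{\mathcal O}\frac{(\nabla F)^2}s\,dm\le\frac{13V}{c+\gamma}+\frac{13}4\int_{\{r<\gamma\}}\frac{dm}{c+r}.$$
Both $V$ and $1/4$ are at most $I+1/4$. Taking the infimum over $\gamma$ bounds the left side by $13K(I+1/4)$.

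**Closing the estimate.** Put $z=(1+K)\mathcal H$. Since $(1+\sqrt{13K})^2\le14(1+K)$, (18) yields
$$I\le\Big(1+\frac5c\Big)\mathcal H+2\sqrt{14z(I+1/4)}\le z+\frac{5\mathcal H}c+\frac I2+28z+\sqrt{14z}.$$
Thus $I\le10\mathcal H/c+58z+8\sqrt z$. If $\sqrt z\le1/12$, the last two terms sum to at most $13\sqrt z$. Otherwise the right side of (6) exceeds one. This proves (6).

**Bounds on $K$.** The choice $\gamma=0$ gives $K\le1/c$. Next take $\gamma=\sigma_{1/\bar\nu}$. Since $r\ge\sigma_t$, the inequality $r<\gamma$ forces $t<1/\bar\nu$. Each of the two terms defining $K$ is then at most $\bar\nu\int_0^{1/\bar\nu}(c+\sigma_t)^{-1}dt$. For the first term, this holds because the integrand is decreasing. Finally, $\sigma_t\ge t/(1+t)$ implies $(c+\sigma_t)^{-1}\le1+(c+t)^{-1}$. Integration proves (7). □

*Proof of Corollary 2.* We first show that
$$m\{r<\gamma\}\le2N\gamma^{1+p},\qquad0<\gamma\le\tfrac12. \tag{19}$$
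The inequality $r<\gamma$ requires $\sigma_t<\gamma$ and hence $t<2\gamma$. This suffices for $p=0$. For $p>0$, (2) shows that $r_t<\gamma$ also requires $\mathbb E[r_0\mid X_t]<\gamma$. By conditional Jensen and Markov's inequality, that event has $P_t\otimes\nu$ measure at most $N\gamma^p$. This proves (19).

Replacing $s$ by $s\vee c$ does not increase $h^2$ where $r\ge c$, and increases it by at most $c$ elsewhere. The new error $\mathcal H'$ therefore satisfies
$$\mathcal H'\le\eta+2Nc^{2+p}\le2\eta,\qquad\mathcal H'/c\le4x^{1-1/(2+p)}\le4\sqrt x .$$

For $p=0$, the second bound in (7) is increasing in $\bar\nu$, so $K\le2+2\Lambda\log(1+2/\sqrt x)$. For $p>0$, a dyadic decomposition and (19) give
$$\int_{\{r<\gamma\}}\frac{dm}r\le\sum_{j\ge0}\frac{2^{j+1}}\gamma\,2N(2^{-j}\gamma)^{1+p}=\frac{4N\gamma^p}{1-2^{-p}}.$$
The choice $\gamma=1/(2\Lambda)$ gives $K\le\Lambda\,(2+4/(2^p-1))$. In both cases, substitution into (6) proves the claim. □

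### A.3 Stability of signed insertion

*Proof of Theorem 3.* Every level $t\in(\delta,T]$ exceeds $1/(4\bar\nu)$. There $1+1/\sigma_t\le2+1/t\le2+4\bar\nu$, which gives $J\le4(1+\bar\nu)\mathcal H$. Since $r\ge\sigma_t$, the floor in the first stage does not increase $h$. We may therefore assume $s\ge\sigma_t$ for $t>\delta$.

Fix $|\varphi|\le1$. Let $G_t(X)$ be the expectation of $\xi\varphi(\widehat X)$, starting from $X$ with sign $+1$ at level $t$. Starting with sign $-1$ gives $-G_t(X)$. Apply (14) to the pair consisting of the configuration and its sign. For $t>\delta$ it gives $\partial_tG_t=A_tG_t$. For $t\le\delta$ it gives
$$\partial_tG_t(X)=\int s\,\nabla_uG_t(X)\,d\nu-\int[G_t(X+u)+G_t(X)]\,d\nu=A_tG_t(X)-2\bar\nu G_t(X).$$
Consequently $F_t=e^{2\bar\nu(\min\{t,\delta\}-\varepsilon)}G_t/(2W)$ satisfies the hypotheses of Lemma 7. It has $F_\varepsilon=\varphi/(2W)$ and $\Pi_\nu(F_T)=S(\varphi)/(2W)$. Since $\bar\nu(\delta-\varepsilon)\le1/4$,
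$$|S(\varphi)-P_\varepsilon(\varphi)|\le2W(\Delta+I),\qquad V\le I+\tfrac12 .$$

The two inequalities in (13) give
$$|s-r|\Big(1+\frac\chi s\Big)\le h^2\Big(1+\frac\chi s\Big)+2h\sqrt s+2\chi\frac h{\sqrt s}\sqrt{\frac rs}.$$
We have $\int h^2(1+\chi/s)\,dm\le J$, so Cauchy–Schwarz yields
$$I\le J+2\sqrt{JV}\le3J+\frac I2+\sqrt{2J}.$$
Thus $I\le6J+3\sqrt J$. As $2W<3.3$, this proves (9).

Let $\|\cdot\|$ denote the norm on the left of (9). Taking the positive part does not increase the distance to $P_\varepsilon$. If $S^+\ne0$, normalization moves it by $|1-S^+(\mathcal X)|\le\|S^+-P_\varepsilon\|$. Hence
$$d_{\rm TV}(Q^\star,P_\varepsilon)=\tfrac12\|Q^\star-P_\varepsilon\|\le\|S-P_\varepsilon\|.$$
If $S^+=0$, the right side is at least one, so the inequality still holds. Now (10) follows from (9) when $\sqrt J\le1/12$, and is trivial otherwise. □

*Proof of Corollary 4.* Fix $0<\varepsilon<T$. The event that thinning deletes every point shows that the density of $P'_t$ is at least $\mathbb E[\sigma_\varepsilon^{|X_0'|}]\,\sigma_\varepsilon^{|X|}$ for all $t\ge\varepsilon$. Together with (1), this gives $\int_\varepsilon^T\!\int r'\,d\nu\,dt<\infty$ for $\Pi_\nu$-almost every $X$. Thus $r'$ has an admissible version.

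Apply (10) with $s=r'$ to each of the two data laws. The output $Q^\star$ is the same for both, and the field error for $P'_0$ is zero. Use the triangle inequality, then let $\varepsilon\downarrow0$ and $T\uparrow\infty$ using (3). □

## B Lower bound constructions

### B.1 Two Poisson mixtures with nearly equal scores

*Proof of Theorem 5.* By (3), $\Delta\le2\sqrt\eta$. The upper bounds then follow from Theorem 3 and Corollary 2, even under the weaker constraint $\mathcal H\le\eta$. It remains to prove the lower bounds under $\mathcal E\le\eta$.

**Construction.** For the unrestricted class put $n=\bar\nu$. For the restricted class put
$$n=\min\big\{\bar\nu,\ \max\{2,\tfrac34(N/2)^{1/(1+p)}\}\big\}.$$
Choose $B\subset E$ with $\nu(B)=n$, and let $\psi=\pm1$ on two halves of $B$ of equal mass. For $0\le\theta\le1/4$, define $P^\theta$ on $B$ as the mixture of three Poisson laws with intensities
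$$\frac{1+\theta\psi}n\,\nu,\qquad\frac{1-\theta\psi}n\,\nu,\qquad\Big(2-\frac1n\Big)\nu$$
and weights $\frac14,\frac14,\frac12$. Outside $B$, use an independent Poisson process of intensity $\nu$. Then $P^\theta\in\mathcal P_\nu$.

The score of a Poisson mixture is the posterior average of its component scores. The clean score is therefore at least $3/(4n)$ on $B$ and equals one elsewhere. For the restricted class, the left side of (8) is at most $\bar\nu+n(4n/3)^p\le N$.

Under either of the first two components, the probability that $B$ contains exactly two points, both in the same half, is $(1+\theta^2)/(4e)$. Hence
$$d_{\rm TV}(P^\theta,P^0)\ge\theta^2/(8e). \tag{20}$$

**The noisy scores.** At level $t$, put
$$\alpha=a_t(1-1/n),\qquad\rho=1-\alpha,\qquad\beta=\frac{a_t\theta}{n\rho}.$$
Then $n\rho=1+(n-1)\sigma_t\ge1$ and $\beta\le2\alpha\theta\le\alpha/2$.

Work on $B$, with densities relative to the reference Poisson law. Let $y_\pm$, $y_0$ and $y'$ be the Poisson densities with scores $\rho(1\pm\beta\psi)$, $\rho$ and $1+\alpha$. Put $y=(y_++y_-)/2$, so that $P^\theta_t$ has density $(y+y')/2$. The scores of $P^\theta_t$ and $P^0_t$ on $B$ are
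$$r^\theta=1+\alpha-2\alpha w+\rho\beta\psi(u)\,\zeta,\qquad r^0=1+\alpha-2\alpha w_0\ge\rho,$$
where
$$w=\frac y{y+y'},\qquad w_0=\frac{y_0}{y_0+y'},\qquad\zeta=\frac{y_+-y_-}{2(y+y')}.$$
Both scores equal one outside $B$.

Use the bounded score $s=r^0$ as a candidate for $P^\theta$. By (4) and $\int_B\psi\,d\nu=0$,
$$\mathcal E\le\int_0^\infty\Big[n\rho\beta^2\,\mathbb E_{P_t^\theta}\zeta^2+\frac{4n\alpha^2}\rho\,\mathbb E_{P_t^\theta}(w-w_0)^2\Big]dt. \tag{21}$$

**The first term.** Direct integration gives $\int\sqrt{y_+y_-}=\exp\{-n\rho(1-\sqrt{1-\beta^2})\}$. Therefore
$$\mathbb E\zeta^2\le\int\frac{(y_+-y_-)^2}{4(y_++y_-)}\le\frac12\int(\sqrt{y_+}-\sqrt{y_-})^2\le n\rho\beta^2 .$$
The first term of (21) thus integrates to at most
$$\theta^4\int_0^\infty\frac{a_t^4\,dt}{(n\rho)^2}\le\theta^4\int_0^1\frac{d\sigma}{(1+(n-1)\sigma)^2}=\frac{\theta^4}n .$$

**The second term.** Since $w-w_0=y'(y-y_0)/((y+y')(y_0+y'))$,
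$$\mathbb E(w-w_0)^2\le\frac12\int\frac{y'y_0^2}{(y_0+y')^2}\Big(\frac y{y_0}-1\Big)^2\le\frac14\int\sqrt{y_0y'}\,\Big(\frac y{y_0}-1\Big)^2 .$$
Put $\ell=\sqrt{1-\alpha^2}$. Then $\sqrt{y_0y'}$ equals $e^{-n(1-\ell)}$ times the Poisson density with score $\ell$. Under that Poisson law,
$$\frac y{y_0}=\frac12\prod_{u\in X}(1+\beta\psi(u))+\frac12\prod_{u\in X}(1-\beta\psi(u))$$
has mean one and second moment $\cosh(n\ell\beta^2)$. Using $\cosh z-1\le z^2e^z/2$, $1-\ell\ge\alpha^2/2$ and $\beta^2\le\alpha^2/4$, we obtain
$$\mathbb E(w-w_0)^2\le\tfrac18n^2\beta^4e^{-n\alpha^2/4}.$$
The second term of (21) is therefore at most
$$\frac{a_t^4\theta^4}{2n}\,\rho^{-5}e^{-n\alpha^2/4}.$$
The factor $\rho^{-5}e^{-n\alpha^2/4}$ is at most $32$ when $\alpha\le1/2$, and at most $n^5e^{-n/16}$ otherwise. It is thus universally bounded. Integration gives $\mathcal E\le C_0\theta^4/n$ for a universal constant $C_0$.

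**Two-point comparison.** Choose $\theta^2=\min\{1/16,\sqrt{n\eta/C_0}\}$. The single score $r^0$ has field error at most $\eta$ for both $P^0$ and $P^\theta$. By (20), any generator given this score errs by at least $\theta^2/(16e)\gtrsim\min\{1,\sqrt{n\eta}\}$ on one of them. The choices of $n$ give the two lower bounds. □

### B.2 A law on which removal errors accumulate

We use the setting of Section 5.2. Partition $E$ into $n=\lceil\bar\nu\rceil$ cells of equal mass $v\in[2/3,1]$. Independently in each cell, with probability $v/2$, place two independent points with law $\nu/v$ restricted to that cell. Otherwise leave the cell empty. This *pair law* belongs to $\mathcal P_\nu$.

Summing over the number of retained points shows that, at level $t$, a cell containing $k$ points has density
$$e^{a_tv}\sigma_t^k\,q_t(k),\qquad q_t(k)=1-\frac v2+\frac{v\sigma_t^2}2+a_tk+\frac{a_t^2\,k(k-1)}{2v\sigma_t^2}. \tag{22}$$
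The term $1-v/2$ is the contribution of an initially empty cell. The score for insertion into this cell is $\sigma_tq_t(k+1)/q_t(k)$. It is at least $\sigma_t$ and is bounded above uniformly in $k$ and $t\in[\varepsilon,T]$. The pair law therefore meets the hypotheses of (5).

**Lemma 8 (Accumulation across noise levels).** *Let $\varepsilon\le t_0<t_1:=1/(10n)$ and $0<\kappa\le1/20$. Put $\lambda=\log(t_1/t_0)$. For the pair law there is a bounded score $s\ge\sigma_t$ such that*
$$\mathcal E\le4\bar\nu(\kappa t_0)^2\lambda,\qquad d_{\rm TV}(Q^s,P_\varepsilon)\ge\bar\nu\kappa t_0\lambda/12 .$$

*Proof.* Call $X$ *paired* if each of its cell counts is $0$ or $2$, and then put $\Phi(X)=(-1)^{|X|/2}$. Let $\mathcal G$ be the set of $(X,u)$ such that $X$ is paired and $u$ lies in an empty cell.

**The perturbation.** For $t\le t_1$, we have $a_t\ge0.95$ and $q_t(0)\in[1/2,1]$. So on $\mathcal G$,
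$$\tfrac32\sigma_t\le r=\sigma_t\big(1+a_t/q_t(0)\big)\le3t.$$
Put $\kappa_t=\kappa t_0/t$. Define $s=r(1+\kappa_t\Phi(X))$ on $[t_0,t_1]\times\mathcal G$, and $s=r$ elsewhere. Then $s\ge\sigma_t$, and (4) gives
$$\mathcal E\le\bar\nu\int_{t_0}^{t_1}4t\kappa_t^2\,dt=4\bar\nu(\kappa t_0)^2\lambda .$$

**A parity test.** Let $F_t(X)=\mathbb E[\Phi(X_0)\mid X_t=X]$. If $X$ has cell counts $k_1,\dots,k_n$, then (22) gives
$$F_t(X)=\prod_{j=1}^ng_t(k_j),\qquad g_t(k)=\frac{2-v}{q_t(k)}-1 .$$
For $t\le t_1$, the same formula shows that $g_t(0)\ge1-2t^2$, $g_t(1)\le0$ and $g_t(2)\le-(1-2t^2)$. Hence
$$-\Phi(X)\nabla_uF_t(X)\ge(1-2t^2)^n\ge0.99\qquad\text{on }\mathcal G. \tag{23}$$
The law $\Pi_\nu$ is reversible for $L$, so both $y_t$ and $y_tF_t$ solve $\partial_ty=Ly$. The quotient rule then gives $\partial_tF_t=A^r_tF_t$.

**The perturbed backward function.** Let $\widehat F$ be the backward function of the sampler with score $s$ and test function $F_\varepsilon$. This sampler has bounded insertion rates and hence finite expected jump count. Dynkin's formula along its path $\widehat X$, started from $X$ at level $t$, gives
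$$\widehat F_t(X)-F_t(X)=\mathbb E\int_\varepsilon^t(A^s_\tau-A^r_\tau)F_\tau(\widehat X_\tau)\,d\tau .$$
The two generators differ only at levels in $[t_0,t_1]$, and only at two kinds of states.

- At a paired state, the insertion rates differ in total by at most $3\bar\nu\tau\kappa_\tau\le\kappa_\tau$.
- At a state $X+u$ with $(X,u)\in\mathcal G$, the point $u$ is the only one that is alone in its cell. Only its removal rate changes, by $\kappa_\tau/s\le2\kappa_\tau/\tau$.

Since $|F|\le1$, it follows that $|\widehat F-F|\le2\int_{t_0}^{t_1}(2\kappa_\tau/\tau)\,d\tau\le4\kappa$. With (23), this gives $-\Phi\nabla\widehat F\ge0.99-8\kappa\ge1/2$ on $[t_0,t_1]\times\mathcal G$.

**The output error.** A given cell is empty in $X_0$ with probability at least $1/2$. Given this, $X_t=X_0$ with probability at least $1-2\bar\nu t\ge4/5$ for $t\le t_1$. Thus $(P_t\otimes\nu)(\mathcal G)\ge2\bar\nu/5$.

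Apply (15) to $\widehat F/2$. The integrand is nonpositive everywhere, and $r/s\ge20/21$. Therefore
$$2\,d_{\rm TV}(Q^s,P_\varepsilon)\ge P_\varepsilon(F_\varepsilon)-Q^s(F_\varepsilon)\ge\frac12\cdot\frac{20}{21}\cdot\frac{2\bar\nu}5\int_{t_0}^{t_1}\kappa_t\,dt\ge\frac{\bar\nu\kappa t_0\lambda}6 .\qquad\square$$

### B.3 The worst-case error at every stopping level

*Proof of Theorem 6.* We have $c=\sigma_\varepsilon\asymp\varepsilon$ and $\bar\nu\log(1+1/(\bar\nu c))\ge1/(c+1/\bar\nu)\ge1$. The upper bound in (11) therefore follows from Theorem 1 and (3). For $x\le1$, taking $\varepsilon=\sqrt x/\bar\nu$ gives the upper bound in (12). For $x>1$ that bound is trivial. We now prove the lower bounds term by term.

**Residual corruption.** Use the pair law with its exact score, so that $Q^s=P_\varepsilon$. Under $P_\varepsilon$, the cells independently contain exactly one point with probability at least $(1-v/2)\sigma_\varepsilon ve^{-\sigma_\varepsilon v}\ge\varepsilon/8$. Under $P_0$ this never happens. Hence
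$$R_{\mathcal H}\ge R_{\mathcal E}\ge1-e^{-n\varepsilon/8}\gtrsim\min\{1,\bar\nu\varepsilon\}. \tag{24}$$
By (3), (24) and the triangle inequality, every example allowed in $R_{\mathcal E}$ satisfies $d_{\rm TV}(Q^s,P_\varepsilon)\lesssim R_{\mathcal E}$. Lemma 8 thus gives, for $\varepsilon\le t_0<t_1$,
$$R_{\mathcal E}\gtrsim\sqrt{\bar\nu\eta\lambda}\qquad\text{whenever}\qquad\kappa:=\frac1{t_0}\sqrt{\frac\eta{4\bar\nu\lambda}}\le\frac1{20}. \tag{25}$$

**A burst of removals.** Take $P_0=\Pi_\nu$, so that $r=1$. Choose $B$ with $\nu(B)=1$ and put $\tau=\min\{\eta,1/2\}$. Let $s=c$ for $u\in B$ and $t\le\varepsilon+\tau$, and $s=1$ otherwise. Then $\mathcal H\le\eta$.

The output count in $B$ is Poisson with mean $b=c^2+(1-c^2)e^{-\tau/c}$. Comparing the probabilities that $B$ is empty gives
$$R_{\mathcal H}\ge e^{-b}-e^{-1}\ge(1-b)/e\gtrsim\min\{1,\eta/\varepsilon\}. \tag{26}$$

**The logarithmic term in (11).** If $\bar\nu\varepsilon\ge1/100$, then (24) already proves (11). Otherwise take $t_0=\varepsilon$. Since $1/(15\bar\nu)\le t_1\le1/(10\bar\nu)$, we have $\lambda\asymp\log(1+1/(\bar\nu\varepsilon))$. If $\kappa\le1/20$, then (25) supplies the last term of (11). If $\kappa>1/20$, then $\sqrt{\bar\nu\eta\lambda}=\eta/(2\kappa\varepsilon)\le10\eta/\varepsilon$, and (26) supplies it. This proves (11).

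**The lower bound in (12).** By monotonicity in $\eta$, it suffices to treat $x$ below a small universal constant. Put $\omega=\sqrt{x\log(1/x)}$. If $\bar\nu\varepsilon\ge\omega$, then (24) gives $R_{\mathcal E}\gtrsim\omega$.

Otherwise take $t_0=\omega/\bar\nu>\varepsilon$. For small $x$, we have $t_0<t_1$, $\lambda\asymp\log(1/x)$, and $\kappa=(4\lambda\log(1/x))^{-1/2}\le1/20$. Then (25) gives $R_{\mathcal E}\gtrsim\omega$. The bound holds for every $\varepsilon$, which proves (12). □
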